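# Sensitivity of generalized equations with nondifferentiable data at almost every parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levy and Rockafellar showed that the solutions of $z-F(p,x)\in M(p,x)$ depend proto-differentiably on $(p,z)$ when $F$ is semi-differentiable and $M$ is proto-differentiable. We prove that in separable Banach spaces, for almost every $(p,z)$ with respect to a nondegenerate Gaussian measure, both assumptions can be omitted at all solutions near which an estimate of Fredholm type holds. The estimate at the solution alone always suffices if and only if the space of unknowns has a separable dual. The Radon–Nikodým property is not needed, and for product measures $z$ may be held fixed. A second theorem treats every $p$ and almost every $z$, assuming the Radon–Nikodým property and strong regularity up to an operator of finite rank. In that setting it removes the need to vary $z$ from the theorem of Levy and Rockafellar.

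## 1. Introduction

Variational inequalities, optimality conditions and many equilibrium problems can be written as generalized equations. Their sensitivity analysis concerns the multifunction

$$G(p,z)=\{x\in C_X \mid z-F(p,x)\in M(p,x)\}\quad\text{for } p\in C_P, \tag{1.1.1}$$

with $G(p,z)=\varnothing$ for $p\notin C_P$. Here $P,Z,X$ are Banach spaces, $C=C_P\times C_X\subseteq P\times X$, $F:C\to Z$ is a mapping, and $M:P\times X\rightrightarrows Z$ is a multifunction, whose restriction to $C$ is denoted by $M_C$.

Rockafellar [1] introduced proto-derivatives for such problems. Levy and Rockafellar [2, Theorem 4.1] proved the following. Let $\bar x\in G(\bar p,\bar z)$, let $F$ be semi-differentiable relative to $C$ at $(\bar p,\bar x)$, and let $M_C$ be proto-differentiable there relative to $\bar u=\bar z-F(\bar p,\bar x)$. Then $G$ is proto-differentiable at $(\bar p,\bar z)$ relative to $\bar x$, and

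$$G'(p,z)=\{x\mid z-D_CF_{(\bar p,\bar x)}(p,x)\in (M_C)'_{(\bar p,\bar x),\bar u}(p,x)\}. \tag{1.1.2}$$

They stressed that $z$ has to be among the parameters that vary.

Later work replaced the perturbation $z$ by a surjectivity condition [3] or by metric subregularity [4]. The hypothesis on $M$ has been recast in terms of second-order epi-derivatives [5] and resolvents [6, 7]. For instance, Wachsmuth [7, Theorem 12] treats locally strongly monotone Lipschitz $F$ and maximal monotone $M$ in Hilbert space, assuming that $F$ and the resolvent of $M$ are directionally differentiable. The pointwise differentiability results known to us all retain an assumption of this kind, and in infinite dimensions it is often hard to verify.

There are also two classical theories that apply at most parameter values. A single-valued Lipschitz mapping from a separable Banach space into a space with the Radon–Nikodým property is Gâteaux differentiable almost everywhere. This goes back to Mignot [8], Aronszajn [9] and Phelps [10], among others; see [11, 12] for pointwise Lipschitz mappings. For equations with many solutions, Smale's theorem [13] gives regularity of all solutions for generic $z$ when $M=0$ and $F$ is a $C^1$ Fredholm mapping of index zero. Measure-theoretic versions are due to Joly [14] and to Bernard and Mandorino [15]. Shannon [16] treats Lipschitz equations with finitely many unknowns. Neither theory covers a nonsmooth infinite-dimensional problem whose solutions branch.

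Our main result, Theorem 4.1, allows arbitrary $F$, $M$ and $C$ in separable Banach spaces. Write $w=(p,z)$, and call $(\bar w,\bar x)\in\operatorname{gph}G$ a *Fredholm point* if, for some operator $K:X\to P\times Z$ of finite rank and some $\kappa$,

$$\|x-\bar x\|\le\kappa\|w-\bar w+K(x-\bar x)\|\quad\text{for }(w,x)\in\operatorname{gph}G\text{ near }(\bar w,\bar x). \tag{1.1.3}$$

If $X^*$ is separable, then for almost every $\bar w$, with respect to any nondegenerate Gaussian measure, $G$ is proto-differentiable at *every* Fredholm point above $\bar w$. Proposition 4.3 shows that this fails in every separable $X$ with nonseparable dual. A locally uniform version of (1.1.3) suffices in all separable spaces. The proto-derivative is a bounded linear operator on a closed subspace, and for product measures $z$ can be held fixed. The Radon–Nikodým property enters only to make this subspace the whole space and to recover a form of (1.1.2).

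Theorem 4.2 deals with a prescribed $\bar p$. It assumes that $X$ has the Radon–Nikodým property and that the equation becomes strongly regular when an operator of finite rank is added. For almost every $\bar z$, the theorem of Levy and Rockafellar then holds with $z$ fixed. If $M$ does not depend on $p$ and $C_P$ is derivable at $\bar p$, their two hypotheses can be replaced by semi-differentiability of $F$ in $p$ alone.

These results do not supersede [2] at the exceptional parameters, in nonseparable spaces, or where the Fredholm estimate fails. In finite dimensions, Theorem 4.1 essentially follows from classical results on rectifiable sets [17].

Section 2 recalls the derivatives and null sets that we use. Section 3 studies Fredholm points of an arbitrary set. Section 4 contains the two theorems, the converse, and two examples.

## 2. Generalized derivatives and null sets

From now on $P,Z,X,W$ are real separable Banach spaces, products carry the sum norm, and operators are bounded and linear. For a point $q$ of a set $\Gamma$, the outer and inner tangent cones are

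$$T^+_\Gamma(q)=\Big\{d\ \Big|\ \liminf_{t\downarrow0}\frac{\operatorname{dist}(q+td,\Gamma)}t=0\Big\},\qquad T^-_\Gamma(q)=\Big\{d\ \Big|\ \lim_{t\downarrow0}\frac{\operatorname{dist}(q+td,\Gamma)}t=0\Big\}.$$

Both are closed, and neither changes when $\Gamma$ is replaced by its closure. If they coincide, $\Gamma$ is *derivable* at $q$.

**Definition 2.1** ([1, 2]). A multifunction $G:W\rightrightarrows X$ is *proto-differentiable* at $\bar w$ relative to $\bar x\in G(\bar w)$ if its graph is derivable at $(\bar w,\bar x)$. The common cone is the graph of the *proto-derivative* $G'=G'_{\bar w,\bar x}$.

For $F:C\to Z$, $c\in C$ and $d\in T_C^+(c)$, the *semi-derivative* $D_CF_c(d)$ is the limit, when it exists, of $[F(c+td')-F(c)]/t$ as $t\downarrow0$ and $d'\to d$ with $c+td'\in C$. If it exists for all such $d$, then $F$ is *semi-differentiable relative to $C$* at $c$.

Let $\mu$ be any nondegenerate Gaussian measure on $W$. "Almost every" will mean outside a Borel set of $\mu$-measure zero. We use three standard facts.

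- The Cameron–Martin space $H_\mu$ is a dense linear subspace of $W$, and translations by its elements preserve $\mu$-null sets [18].
- A real Lipschitz function on $W$ is Gâteaux differentiable almost everywhere [10].
- A Banach space $X$ has the Radon–Nikodým property (RNP) if and only if every Lipschitz mapping $\mathbb R\to X$ is differentiable almost everywhere [19, Chapter 5]. Reflexive spaces have this property.

**Lemma 2.2.** *Let $E\neq\{0\}$ be a finite-dimensional subspace of $H_\mu$. A Suslin set $N\subseteq W$ that meets each translate of $E$ in a Lebesgue null set is $\mu$-null.*

*Proof.* The set $\{(w,e)\in W\times E\mid w+e\in N\}$ is Suslin, hence universally measurable. By Fubini's theorem, $\mu(N-e)=0$ for almost every $e\in E$. Translating by one such $e$ gives $\mu(N)=0$. □

## 3. Fredholm points

Let $\Gamma$ be an arbitrary subset of $W\times X$, with points written $q=(w,x)$.

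**Definition 3.1.** Let $K:W\times X\to W$ be a Lipschitz mapping with values in a finite-dimensional subspace, and put $y(q)=w+K(q)$. A point $\bar q\in\Gamma$ is a *$K$-point* if there are $\kappa,\delta>0$ such that

$$\|q-\bar q\|\le\kappa\|y(q)-y(\bar q)\|\quad\text{for all }q\in\Gamma\text{ with }\|q-\bar q\|<\delta. \tag{3.1.1}$$

We call $\bar q$

- a *calm point* if it is a $K$-point for $K=0$;
- a *Fredholm point* if it is a $K$-point for some operator $K$ of finite rank that depends only on $x$;
- a *uniform Fredholm point* if, for a single $K$, possibly nonlinear, all points of $\Gamma$ in a neighborhood of $\bar q$ are $K$-points.

The first property is usually called isolated calmness. The second is equivalent to (1.1.3). For a linear equation $Tx=w$, it says that $T$ has closed range, finite-dimensional kernel and index at most zero.

Two observations will be used repeatedly. A $K$-point of $\Gamma$ is also a $K$-point of its closure. If (3.1.1) holds and $K'-K$ has Lipschitz constant at most $1/(2\kappa)$, then (3.1.1) holds for $K'$ with constant $2\kappa$.

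We start with the decomposition familiar from Stepanov's theorem.

**Lemma 3.2.** *If $\Gamma$ is closed, its $K$-points form a countable union of closed sets $S$, called pieces, with the following property. There are $\kappa,\delta$ such that $\operatorname{diam}S<\delta$ and (3.1.1) holds for every $\bar q\in S$. The mapping $y$ takes each piece bijectively onto a closed set $Y\subseteq W$, and its inverse $\theta:Y\to S$ is $\kappa$-Lipschitz.*

*Proof.* For fixed $\kappa$ and $\delta$, the set of $\bar q\in\Gamma$ satisfying (3.1.1) is closed. Let $\kappa$ and $1/\delta$ range over the positive integers, and intersect each of these sets with countably many closed balls of radius $\delta/4$ covering $W\times X$. Inequality (3.1.1) applies to any two points of a piece, so $y$ has a $\kappa$-Lipschitz inverse there. Since $S$ is complete, $Y$ is closed. □

The next proposition takes the place of Smale's theorem. As in [13–15], we work along translates of a finite-dimensional subspace. The device of perturbing that subspace also appears in [15].

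**Proposition 3.3.** *Fix $K$ as in Definition 3.1. For almost every $\bar w$, every $K$-point $(\bar w,\bar x)$ of $\Gamma$ is calm.*

*Proof.* We may assume that $\Gamma$ is closed. Let $K$ take values in the finite-dimensional space $E_0$, and choose linear maps $L_j:E_0\to H_\mu$ converging to the inclusion $E_0\to W$. Every $K$-point is an $L_jK$-point for some $j$. We may therefore assume that $K$ takes values in a finite-dimensional space $E\subseteq H_\mu$. If $E=\{0\}$, there is nothing to prove.

Fix a piece $S$, and let $N$ be the projection to $W$ of the set of points in $S$ that are not calm points of $\Gamma$. The calm points form an $F_\sigma$ set by Lemma 3.2, so $N$ is Suslin. By Lemma 2.2, it suffices to show that $N\cap L$ is Lebesgue null for every translate $L$ of $E$.

For $\eta\in Y$, the $W$-component of $\theta(\eta)$ is

$$\Phi(\eta)=\eta-K(\theta(\eta)).$$

Thus $\Phi(\eta)\in L$ if and only if $\eta\in L$. Extend $\Phi|_{Y\cap L}$ to a Lipschitz mapping $\tilde\Phi:L\to L$. Let $R$ consist of the points of $Y\cap L$ that are density points of this set in $L$ and at which $\tilde\Phi$ has an invertible derivative. By the theorems of Lebesgue and Rademacher and the area formula [17, 3.2.3], the set $\Phi((Y\cap L)\setminus R)$ is null in $L$. It remains to prove that $\bar q=\theta(\bar\eta)$ is calm for each $\bar\eta\in R$.

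Suppose it is not. Then there are $q_n\in\Gamma$ with $0<t_n:=\|q_n-\bar q\|\to0$ and $w_n-\bar w=o(t_n)$. Along a subsequence, $[K(q_n)-K(\bar q)]/t_n$ converges to some $e\in E$. Hence

$$y(q_n)=\bar\eta+t_ne+o(t_n),$$

and $e\ne0$ by (3.1.1).

Since $\bar\eta$ is a density point, there are $\eta_n\in Y\cap L$ with $\eta_n=\bar\eta+t_ne+o(t_n)$. Both $q_n$ and $\theta(\eta_n)$ tend to $\bar q$, so for large $n$ we can apply (3.1.1) at the point $\theta(\eta_n)\in S$:

$$\|q_n-\theta(\eta_n)\|\le\kappa\|y(q_n)-\eta_n\|=o(t_n).$$

Taking $W$-components gives $\Phi(\eta_n)=w_n+o(t_n)=\Phi(\bar\eta)+o(t_n)$. Thus $\tilde\Phi'(\bar\eta)e=0$, contrary to the definition of $R$. □

We next show that calmness implies derivability almost everywhere, whatever the space $X$. We use the embedding into $\ell^\infty$, and the comparison of metric and weak\* derivatives, from Ambrosio and Kirchheim [20] and Duda [12]. For Lipschitz mappings, the linear structure of the set of directions of differentiability was studied by Preiss and Zajíček [21].

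**Proposition 3.4.** *Let $W_0$ be a closed subspace of $W$ in which $W_0\cap H_\mu$ is dense. For almost every $\bar w$, the following hold at every calm point $\bar q=(\bar w,\bar x)$ of $\Gamma$.*

(a) *$T^+_\Gamma(\bar q)=T^-_\Gamma(\bar q)=\operatorname{gph}A$, where $A$ is an operator from a closed subspace of $W$ into $X$.*

(b) *The set $\Gamma\cap((\bar w+W_0)\times X)$ is derivable at $\bar q$, with tangent cone $\operatorname{gph}A\cap(W_0\times X)$.*

(c) *If $X$ has the RNP, then $A$ is defined on all of $W$. Moreover, $(x_n-\bar x)/t_n\to Ah$ whenever $\Gamma\ni(w_n,x_n)\to\bar q$, $t_n\downarrow0$ and $(w_n-\bar w)/t_n\to h$.*

*Proof.* We may assume that $\Gamma$ is closed, and it suffices to consider one nonempty piece $S$ for $K=0$. This piece is the graph of a $\kappa$-Lipschitz mapping $\xi:Y\to X$. Regard $X$ as a closed subspace of $\ell^\infty$. Extending each coordinate $\xi_i$ with the same Lipschitz constant gives a $\kappa$-Lipschitz mapping $\xi:W\to\ell^\infty$. Put

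$$\Delta_t(w,h)=[\xi(w+th)-\xi(w)]/t.$$

Choose a countable dense set $V\subseteq X$, and a countable set $H\subseteq H_\mu$ such that $H$ is dense in $W$ and $H\cap W_0$ is dense in $W_0$.

For almost every $w$, all the $\xi_i$ are Gâteaux differentiable at $w$. Then $\tilde A_wh=(\xi_i'(w)h)_i$ defines an operator $W\to\ell^\infty$ of norm at most $\kappa$. We claim that for almost every $w$,

$$\lim_{t\downarrow0}\|\Delta_t(w,h)-v\|=\|\tilde A_wh-v\|\quad\text{for all }h\in W,\ v\in X. \tag{3.4.1}$$

Both norms are Lipschitz in $(h,v)$, uniformly in $t$, so it is enough to consider fixed $h\in H\setminus\{0\}$ and $v\in V$. The bounded Borel function

$$g_{h,v}(w)=\sup_i\,\limsup_{t\downarrow0}|\Delta_t(w,h)_i-v_i|$$

equals $\|\tilde A_wh-v\|$ wherever $\tilde A_w$ is defined. Integrating each coordinate along a line gives

$$\|\Delta_t(w,h)-v\|\le\frac1t\int_0^tg_{h,v}(w+sh)\,ds.$$

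By Lebesgue's differentiation theorem, the Borel set on which $\limsup_{t\downarrow0}\|\Delta_t(w,h)-v\|>g_{h,v}(w)$ is null on every line parallel to $h$. It is therefore $\mu$-null by Lemma 2.2. The matching lower bound follows from coordinatewise convergence. This proves (3.4.1).

Similarly, the density theorem and Lemma 2.2 show that, for almost every $w\in Y$ and all $h\in H$, zero is a density point of $\{t\mid w+th\in Y\}$. Inner cones are closed, so for these $w$,

$$T^-_Y(w)=W,\qquad T^-_{Y\cap(w+W_0)}(w)=W_0. \tag{3.4.2}$$

Now let $\bar w\in Y$ satisfy (3.4.1) and (3.4.2), and write $\bar x=\xi(\bar w)$ and $\tilde A=\tilde A_{\bar w}$. Let $A$ be the restriction of $\tilde A$ to the closed subspace $\tilde A^{-1}(X)$.

Consider any sequences as in (c). By (3.4.2), there are $w_n'\in Y$ with $w_n'=\bar w+t_nh+o(t_n)$. For large $n$, inequality (3.1.1) at $(w_n',\xi(w_n'))\in S$ gives

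$$\|x_n-\xi(w_n')\|\le\kappa\|w_n-w_n'\|=o(t_n).$$

Hence $x_n=\xi(\bar w+t_nh)+o(t_n)$, and (3.4.1) yields

$$\|(x_n-\bar x)/t_n-v\|\to\|\tilde Ah-v\|\quad\text{for all }v\in X. \tag{3.4.3}$$

In particular, $T^+_\Gamma(\bar q)\subseteq\operatorname{gph}A$.

Conversely, let $v=Ah$. Choose $w_t=\bar w+th+o(t)$ in $Y$. By (3.4.1), $\xi(w_t)=\bar x+tv+o(t)$, so $(h,v)\in T^-_\Gamma(\bar q)$. This proves (a). If $h\in W_0$, we can take $w_t\in\bar w+W_0$. The outer cone of the set in (b) is contained in $T_\Gamma^+(\bar q)\cap(W_0\times X)$, so (b) follows as well.

Finally, suppose that $X$ has the RNP, and let $L$ be a line parallel to $h\in H\setminus\{0\}$ that meets $Y$. Extend $\xi|_{Y\cap L}$ to a Lipschitz mapping $L\to X$ that is affine on bounded complementary intervals and constant on unbounded ones. Almost every $w\in Y\cap L$ is a nonisolated point of $Y\cap L$ at which this extension and all the $\xi_i|_L$ are differentiable. At such a point the derivatives of the $\xi_i$ along $h$ are the coordinates of a vector in $X$. Therefore $\inf_{v\in V}g_{h,v}(w)=0$.

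Lemma 2.2 now shows that, for almost every $w\in Y$, we have $\tilde A_wh\in X$ for all $h\in H$, and hence for all $h\in W$. Taking $v=Ah$ in (3.4.3) completes the proof of (c). □

The last two propositions of this section prepare for a prescribed parameter. In them $\Gamma=\operatorname{gph}G\subseteq P\times Z\times X$, with $G$ as in (1.1.1). The first is a set-valued counterpart of the observation in [21] that slopes are, at most points, insensitive to shifts of the base point.

**Proposition 3.5.** *Let $X$ have the RNP, fix $\bar p\in C_P$ and a nondegenerate Gaussian measure on $Z$, and put $\Gamma_0=\operatorname{gph}G(\bar p,\cdot)$. For almost every $\bar z$ and every calm point $(\bar z,\bar x)$ of $\Gamma_0$, there is an operator $A:Z\to X$ such that, with $\bar q=(\bar p,\bar z,\bar x)$,*

$$d+(0,h,Ah)\in T^-_\Gamma(\bar q)\quad\text{for all }d\in T^-_\Gamma(\bar q),\ h\in Z.$$

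*Proof.* For $d'$ in a countable dense subset of $P\times Z\times X$ and positive integers $j,m$, let

$$\Gamma(d',j,m)=\{(z,x)\in\Gamma_0\mid \operatorname{dist}((\bar p,z,x)+td',\Gamma)\le t/j\text{ for }0<t<1/m\}.$$

Apply Proposition 3.4 to $\Gamma_0$ and to each of these sets, and take $\bar z$ outside all the exceptional sets. Let $A$ be the operator obtained for $\Gamma_0$ at a calm point $(\bar z,\bar x)$.

Given $d\in T^-_\Gamma(\bar q)$ and $j$, choose $d'$ with $\|d'-d\|<1/(2j)$. For some $m$, the point $(\bar z,\bar x)$ belongs to $\Gamma(d',j,m)$ and is a calm point of it. The inner cone of this subset is the graph of an everywhere defined operator and is contained in $\operatorname{gph}A$, so it equals $\operatorname{gph}A$. The subset thus contains points $(\bar z,\bar x)+t(h,Ah)+o(t)$. By its definition,

$$\limsup_{t\downarrow0}t^{-1}\operatorname{dist}\big(\bar q+t[d+(0,h,Ah)],\Gamma\big)\le 2/j.$$

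Let $j\to\infty$. □

**Definition 3.6.** A point $(\bar p,\bar z,\bar x)\in\Gamma$ is a *regular Fredholm point* if there are an operator $K:X\to Z$ of finite rank and neighborhoods $U$ of $\bar p$, $V$ of $\bar y=\bar z+K\bar x$ and $O$ of $\bar x$ with the following property. For each $(p,y)\in(U\cap C_P)\times V$, the inclusion $x\in G(p,y-Kx)$ has exactly one solution $\xi(p,y)$ in $O$, and $\xi$ is Lipschitz.

This is a parametric form of Robinson's strong regularity [22], imposed on $F+M+K$. The original equation need not be strongly regular anywhere. For example, take $X=Z=\mathbb R$, $M=0$, and a Lipschitz function $F(x)$ that is monotone on no interval.

The next proof uses Brouwer's theorem in the manner of Halkin [23].

**Proposition 3.7.** *Let $\bar q$ be a regular Fredholm point. Suppose that $p\in P$, $v\in X$ and an operator $A:Z\to X$ satisfy $(p,h,v+Ah)\in T^-_\Gamma(\bar q)$ for all $h\in Z$. Then:*

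(a) *$(p,z,x)\in T^+_\Gamma(\bar q)$ implies $x=v+Az$;*

(b) *$(p,v)$ lies in the inner tangent cone to $\operatorname{gph}G(\cdot,\bar z)$ at $(\bar p,\bar x)$.*

*Proof.* For any $t_n\downarrow0$ and $p_n\to p$ with $\bar p+t_np_n\in C_P$, put

$$\xi_n(y)=[\xi(\bar p+t_np_n,\bar y+t_ny)-\bar x]/t_n.$$

On any bounded set these mappings are defined for large $n$, and they have a common Lipschitz constant.

For each $h$, there are points $\bar q+t_n(p_n',h_n,v_n)\in\Gamma$ with $(p_n',h_n,v_n)\to(p,h,v+Ah)$. For large $n$ they satisfy

$$\bar x+t_nv_n=\xi\big(\bar p+t_np_n',\ \bar y+t_n(h_n+Kv_n)\big).$$

Since $\xi$ is Lipschitz, it follows that

$$\xi_n\big(Kv+(I+KA)h\big)\to v+Ah\quad\text{for every }h\in Z. \tag{3.7.1}$$

If $(I+KA)h=0$, comparison with the case $h=0$ gives $Ah=0$, and then $h=0$. Thus $I+KA$ is injective. It is invertible because $KA$ has finite rank.

For (a), use a sequence $\bar q+t_n(p_n,z_n,x_n)\in\Gamma$ with $(p_n,z_n,x_n)\to(p,z,x)$. Then $x_n=\xi_n(z_n+Kx_n)$ for large $n$. Choose $h$ with

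$$z+Kx=Kv+(I+KA)h.$$

By (3.7.1), $x=v+Ah$. Substituting this in the last display gives $h=z$.

For (b), let $t_n\downarrow0$ be arbitrary. Suitable $p_n$ exist because $(p,0,v)\in T^-_\Gamma(\bar q)$. For $e$ in the closed unit ball of $E=K(X)$, put

$$y(e)=Kv+(I+KA)e,\qquad R_n(e)=K[\xi_n(y(e))-v-Ae].$$

By (3.7.1) and compactness of the ball, the equi-Lipschitz mappings $R_n$ converge uniformly to zero. For large $n$, Brouwer's theorem gives $e_n=R_n(e_n)$, and $e_n\to0$.

Set $x_n=\xi_n(y(e_n))$. Then $x_n\to v$, and the fixed point equation says that $y(e_n)=Kx_n$. By the definition of $\xi$, we have $\bar x+t_nx_n\in G(\bar p+t_np_n,\bar z)$. □

## 4. Proto-differentiability of the solution mapping

We come to the main theorem. It makes no continuity, closedness or measurability assumption on the data.

**Theorem 4.1.** *Let $P,Z,X$ be separable Banach spaces, let $G$ be given by (1.1.1) with arbitrary $C_P,C_X,F,M$, and let $\mu$ be a nondegenerate Gaussian measure on $P\times Z$. For almost every $(\bar p,\bar z)$, assertions (a)–(d) hold at every uniform Fredholm point $(\bar p,\bar z,\bar x)$ of $\operatorname{gph}G$. If $X^*$ is separable, they also hold at every Fredholm point $(\bar p,\bar z,\bar x)$.*

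(a) *The solution $\bar x$ is isolated in $G(\bar p,\bar z)$, and $G$ is proto-differentiable at $(\bar p,\bar z)$ relative to $\bar x$. The proto-derivative $G'$ is a bounded linear operator on a closed subspace of $P\times Z$.*

(b) *If $\mu$ is a product of measures on $P$ and $Z$, then $G(\cdot,\bar z)$ is proto-differentiable at $\bar p$ relative to $\bar x$, with proto-derivative $G'(\cdot,0)$.*

(c) *If $X$ has the RNP, then $G'$ is everywhere defined. If $t_n\downarrow0$, $(p_n,z_n)\to(p,z)$, and solutions $x_n\in G(\bar p+t_np_n,\bar z+t_nz_n)$ tend to $\bar x$, then $(x_n-\bar x)/t_n\to G'(p,z)$.*

(d) *If $X$ and $Z$ have the RNP and $F$ is Lipschitz on $C$ near $(\bar p,\bar x)$, then*

$$G'(p,z)=\{x\mid D_CF_{(\bar p,\bar x)}(p,x)\text{ exists and }z-D_CF_{(\bar p,\bar x)}(p,x)\in M^+(p,x)\}. \tag{4.1.1}$$

*Here the graph of $M^+$ is the outer tangent cone to $\operatorname{gph}M_C$ at $(\bar p,\bar x,\bar z-F(\bar p,\bar x))$.*

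*Proof.* Let $W=P\times Z$ and $\Gamma=\operatorname{gph}G$. We first find a countable family of mappings $K$ such that each point under consideration is a $K$-point for some member of the family. For uniform Fredholm points, such a family exists by the Lindelöf property. If $X^*$ is separable, the operators of finite rank from $X$ to $W$ have a countable norm-dense subset. By the stability of (3.1.1), this subset serves for all Fredholm points.

Apply Proposition 3.3 to each member of the family. For almost every $(\bar p,\bar z)$, all the points under consideration above it are calm. In particular, the corresponding solutions are isolated. Proposition 3.4 gives the rest of (a), and (c). For a product measure, $H_\mu$ is the product of the two Cameron–Martin spaces. We may then take $W_0=P\times\{0\}$, which gives (b).

For (d), we also apply Proposition 3.4 to

$$\hat\Gamma=\{(p,z,x,F(p,x))\mid (p,z,x)\in\Gamma\}\subseteq W\times(X\times Z).$$

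If $\bar q$ is a calm point of $\Gamma$ and $F$ is Lipschitz near $(\bar p,\bar x)$, the corresponding point of $\hat\Gamma$ is calm. Outside a further null set, the inner cone of $\hat\Gamma$ there is the graph of an everywhere defined operator. Its first component must be $G'$. Call the second $B$.

Let $x=G'(p,z)$. There are points $\bar q+t(p_t,z_t,x_t)\in\Gamma$ with $(p_t,z_t,x_t)\to(p,z,x)$ and

$$[F(\bar p+tp_t,\bar x+tx_t)-F(\bar p,\bar x)]/t\to B(p,z)\quad\text{as }t\downarrow0.$$

Since $F$ is Lipschitz, every other admissible approach to $(p,x)$ gives the same limit. So $D_CF_{(\bar p,\bar x)}(p,x)$ exists and equals $B(p,z)$. The inclusions

$$\bar z+tz_t-F(\bar p+tp_t,\bar x+tx_t)\in M_C(\bar p+tp_t,\bar x+tx_t)$$

then show that $z-B(p,z)\in M^+(p,x)$.

Conversely, let $x$ belong to the right side of (4.1.1). Take a sequence in $\operatorname{gph}M_C$ that realizes the stated tangent vector, and add the values of $F$ to its last components. This shows that $(p,z,x)\in T^+_\Gamma(\bar q)$, so $x=G'(p,z)$. □

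The convergence in (c) forces calmness. Indeed, at a point that is not calm, the sequence in the proof of Proposition 3.3 has $(w_n-\bar w)/t_n\to0$ and $\|x_n-\bar x\|/t_n\to1$. Consequently, if $X$ is reflexive, then for almost every parameter the Fredholm points are *exactly* the points at which the conclusions of (a) and (c) hold.

Without the RNP, the domain of $G'$ can be trivial, as it is for the mapping $z\mapsto 1_{[0,z]}$ from $[0,1]$ into $L^1[0,1]$.

The hypotheses of [2] can fail on a set of positive measure on which Theorem 4.1 applies. Let $X=Z=\mathbb R$, let $M$ be the normal cone mapping of $C_X=[0,\infty)$, and let $F(x)=x(2+\sin\log x)$ with $F(0)=0$. The solution mapping is single-valued and Lipschitz. For all $z<0$ the solution is $0$, where $F$ is not semi-differentiable relative to $C_X$.

Theorem 4.1 gives no information about a particular $\bar p$, such as a boundary point of $C_P$. The next theorem does.

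**Theorem 4.2.** *Let $P,Z,X$ be separable Banach spaces, let $X$ have the RNP, and let $G$ be given by (1.1.1). Fix any $\bar p\in C_P$ and a nondegenerate Gaussian measure on $Z$. For almost every $\bar z$, the following holds at every regular Fredholm point $(\bar p,\bar z,\bar x)$. The solution $\bar x$ is isolated in $G(\bar p,\bar z)$. Suppose further that one of these conditions is satisfied:*

(i) *$F$ is semi-differentiable relative to $C$ at $(\bar p,\bar x)$, and $M_C$ is proto-differentiable there relative to $\bar z-F(\bar p,\bar x)$;*

(ii) *$M$ does not depend on $p$, the set $C_P$ is derivable at $\bar p$, and $f=F(\cdot,\bar x)$ is semi-differentiable relative to $C_P$ at $\bar p$.*

*Then $G$ is proto-differentiable at $(\bar p,\bar z)$ relative to $\bar x$. Its proto-derivative is at most single-valued and satisfies $G'(p,z)=G'(p,0)+Az$ for an operator $A:Z\to X$. Furthermore, $G(\cdot,\bar z)$ is proto-differentiable at $\bar p$ relative to $\bar x$, with proto-derivative $G'(\cdot,0)$.*

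*In case (i), $G'$ is given by (1.1.2). In case (ii), its domain is $T^+_{C_P}(\bar p)\times Z$, and*

$$G'(p,z)=A\big(z-D_{C_P}f_{\bar p}(p)\big). \tag{4.2.1}$$

*Proof.* Definition 3.6 implies that $(\bar z,\bar x)$ is a uniform Fredholm point of $\operatorname{gph}G(\bar p,\cdot)$. By the Lindelöf property and Proposition 3.3, for almost every $\bar z$ all such points are calm, so $\bar x$ is isolated. Outside a further null set, Proposition 3.5 supplies an operator $A$.

Let $\Pi^\pm$ be the projections of $T^\pm_\Gamma(\bar q)$ to $P$. Given $(p,z_0,x_0)\in T^-_\Gamma(\bar q)$, put $v=x_0-Az_0$. By Proposition 3.5, $(p,h,v+Ah)\in T^-_\Gamma(\bar q)$ for every $h$. By Proposition 3.7, these are the only vectors of $T^+_\Gamma(\bar q)$ above $p$, and $(p,v)$ belongs to the inner cone of $\operatorname{gph}G(\cdot,\bar z)$. The outer cone of this last graph is contained in $\{(p,x)\mid(p,0,x)\in T^+_\Gamma(\bar q)\}$. Both assertions of proto-differentiability, and the form of $G'$, therefore follow once we know that $\Pi^+\subseteq\Pi^-$.

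In case (i), this inclusion and formula (1.1.2) are given by [2, Theorem 4.1].

In case (ii), $\Pi^+\subseteq T^+_{C_P}(\bar p)$. For $p$ in this cone, derivability gives points $p(t)=\bar p+tp+o(t)$ in $C_P$. Since $M$ does not depend on $p$,

$$\bar x\in G\big(p(t),\ \bar z+f(p(t))-f(\bar p)\big).$$

Hence $(p,D_{C_P}f_{\bar p}(p),0)\in T^-_\Gamma(\bar q)$. This proves that $p\in\Pi^-$, and it gives (4.2.1). □

Some values of $\bar z$ must be excluded. Take $P=X=Z=\mathbb R$, $M=0$ and $F=\operatorname{dist}(\cdot,S)^2$, where $S\subseteq\mathbb R^2$ is any nonempty closed set. Every point of $\operatorname{gph}G$ is a regular Fredholm point, and (i) holds at the points of $S$. Yet $\operatorname{gph}G(\cdot,0)=S$, which need not be derivable.

We now show that the assumption on $X^*$ in Theorem 4.1 cannot be weakened.

**Proposition 4.3.** *Let $X$ be separable with $X^*$ nonseparable. There is a multifunction $G:\mathbb R\rightrightarrows X$ of the form (1.1.1) such that, above every $z\in[0,1]$, its graph has a Fredholm point at which it is not derivable.*

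*Proof.* We use the following consequence of Stegall's construction [24, Theorem 1]. There are vectors $x_\nu\in X$ indexed by finite binary words, and functionals $f_\sigma\in X^*$ indexed by infinite binary sequences, such that $\|x_\nu\|\le1.1$, $\|f_\sigma\|\le1$, and

$$|f_\sigma(x_\nu)-1|\le0.1\ \text{ if $\nu$ is an initial segment of $\sigma$},\qquad |f_\sigma(x_\nu)|\le0.1\ \text{ otherwise}.$$

Let $\sigma[n]$ be the initial segment of $\sigma$ of length $10n^2$. Put $\ell_n=2^{-10n^2}$ for $n\ge0$ and $b_n=(\ell_{n-1}\ell_n)^{1/2}$ for $n\ge1$. The ratios $\ell_n/b_n=b_n/\ell_{n-1}$ are at most $1/32$ and tend to zero. For a finite or infinite word, put $z(\sigma)=\sum_i\sigma_i2^{-i}$. Let $\Gamma$ consist of all the points

$$q_\sigma=\Big(z(\sigma),\ \sum_{j\ge1}\ell_{j-1}x_{\sigma[j]}\Big),\qquad q_{\sigma,n}=\Big(z(\sigma[n])+b_n,\ \sum_{j=1}^n\ell_{j-1}x_{\sigma[j]}\Big)\quad(n\ge1).$$

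This is the graph of (1.1.1) with $P=\{0\}$, $F=0$ and $M(x)=\{z\mid(z,x)\in\Gamma\}$.

Fix $\sigma$, take $q\in\Gamma\setminus\{q_\sigma\}$, and write $q-q_\sigma=(a,u)$. There are two cases.

If $q=q_{\sigma,n}$, then $|a-b_n|\le\ell_n$ and $\|u\|\le2\ell_n$. Therefore

$$\tfrac12b_n\le\|q-q_\sigma\|\le2b_n,\qquad |a+4f_\sigma(u)|\ge\tfrac12b_n. \tag{4.3.1}$$

Otherwise $q=q_\tau$, or $q=q_{\tau,m}$ with $m\ge n$, where $n$ is the first index for which $\tau[n]\ne\sigma[n]$. Then $|a|\le2\ell_{n-1}$, and $u$ is within $4\ell_n$ of $\ell_{n-1}(x_{\tau[n]}-x_{\sigma[n]})$. So $\|u\|\le3\ell_{n-1}$ and $f_\sigma(u)\le-\frac34\ell_{n-1}$. Therefore

$$\tfrac34\ell_{n-1}\le\|q-q_\sigma\|\le5\ell_{n-1},\qquad |a+4f_\sigma(u)|\ge\ell_{n-1}. \tag{4.3.2}$$

Thus $q_\sigma$ is a Fredholm point, with $K=4f_\sigma$ and $\kappa=5$.

Since $(q_{\sigma,n}-q_\sigma)/b_n\to(1,0)$, the outer cone at $q_\sigma$ is nontrivial. On the other hand, (4.3.1) and (4.3.2) show that no point of $\Gamma$ has distance from $q_\sigma$ strictly between $2b_n$ and $\frac34\ell_{n-1}$. Testing with $t_n=(b_n\ell_{n-1})^{1/2}$ gives $T^-_\Gamma(q_\sigma)=\{0\}$. Finally, every $z\in[0,1]$ equals some $z(\sigma)$. □

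We finish with two classes of problems in which the Fredholm conditions hold at every solution.

**Example 4.4.** Let $X=Z=C_X$ be a separable Hilbert space, and let $M$ be any maximal monotone multifunction on $X$, independent of $p$. Let $F$ be locally Lipschitz on $C$ and satisfy a Gårding inequality: for each $\bar p\in C_P$ and $R>0$, there are $\alpha>0$ and a compact operator $J$ from $X$ into a Banach space such that

$$\langle F(p,x)-F(p,x'),x-x'\rangle\ge\alpha\|x-x'\|^2-\|J(x-x')\|^2 \tag{4.4.1}$$

for $p\in C_P$ near $\bar p$ and $\|x\|,\|x'\|\le R$.

Then every point $(\bar p,\bar z,\bar x)$ of $\operatorname{gph}G$ is a regular Fredholm point. To see this, take $R>\|\bar x\|$. Choose an orthogonal projection $\pi$ of finite rank with $\|J(I-\pi)\|^2\le\alpha/4$, and put $K=2\|J\|^2\pi$. For $p$ near $\bar p$, the mapping $F(p,\cdot)+K$ is Lipschitz and strongly monotone, with constant $\alpha/2$, on a small closed ball $O$ centered at $\bar x$.

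Let $N_O$ be the normal cone mapping of $O$. The sum of $N_O$ and a continuous monotone mapping on $O$ is maximal monotone. It remains so when $M$ is added, because $\operatorname{dom}M$ meets the interior of $O$ [25, Theorems 3 and 1]. By strong monotonicity,

$$y\in F(p,x)+Kx+M(x)+N_O(x)$$

has a unique solution, which is Lipschitz in $(p,y)$. This solution equals $\bar x$ at $(\bar p,\bar z+K\bar x)$. For nearby $(p,y)$ it is therefore interior to $O$, and the term $N_O$ drops out. This verifies Definition 3.6, which also implies the uniform Fredholm property.

Theorems 4.1 and 4.2 thus apply to all solutions, with no polyhedricity or second-order assumption on $M$ in Theorem 4.1 or Theorem 4.2(ii). If $G(\bar p,\bar z)$ is bounded, it is compact, since it is closed and (4.4.1) gives $\alpha\|x-x'\|^2\le\|J(x-x')\|^2$ on it. For almost every $\bar z$, a bounded solution set is therefore finite.

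For a concrete case, let $\Omega\subseteq\mathbb R^3$ be a bounded domain, and let $X$ be the space of divergence-free fields in $H_0^1(\Omega)^3$ with the Dirichlet inner product. Steady Bingham flow with viscosity $p>0$, yield parameter $g\ge0$ and force $z$ corresponds to

$$\langle F(p,x),v\rangle=p\langle x,v\rangle+\int_\Omega(x\cdot\nabla)x\cdot v,\qquad M=\partial j,\qquad j(x)=g\int_\Omega|\nabla x+\nabla x^{T}|.$$

With $d=x-x'$, the left side of (4.4.1) is

$$p\|d\|^2+\int_\Omega(d\cdot\nabla)x\cdot d\ \ge\ p\|d\|^2-R\|d\|_{L^4}^2,$$

and the embedding of $X$ into $L^4$ is compact. Testing the inclusion with $x$ gives $\|x\|\le\|z\|/p$.

Hence, for every viscosity $\bar p$ and almost every force, there are only finitely many steady flows. At each of them, $\bar x$, the solution mapping has a linear proto-derivative $(p,z)\mapsto A(z-p\bar x)$. Generic finiteness was proved by Foias and Temam [26] for $g=0$, and by Neustupa and Siginer [27] for a class of generalized Newtonian fluids. Both use Smale's theorem, which does not apply to the set-valued term $\partial j$.

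**Example 4.5.** Let $X=Z$ be any separable Banach space, and let $M$ be accretive and independent of $p$. In particular, $\|x-x'\|\le\|x-x'+u-u'\|$ for $u\in M(x)$ and $u'\in M(x')$. Let

$$F(p,x)=x+J\varphi(p,x),$$

where $\varphi:P\times X\to X$ is locally Lipschitz and $J$ is a norm limit of operators of finite rank on $X$.

Near a given point, let $\lambda$ be a Lipschitz constant for $\varphi$, and choose $J_0$ of finite rank with $\lambda\|J-J_0\|\le1/2$. Define $K(p,z,x)=(0,-J_0\varphi(p,x))$ there, and extend it to a Lipschitz mapping with values in $\{0\}\times J_0(X)$. The differences between any two nearby points of $\operatorname{gph}G$ satisfy

$$\|\Delta x\|\le\|\Delta(z-J\varphi)\|\le\|\Delta(z-J_0\varphi)\|+\tfrac12(\|\Delta p\|+\|\Delta x\|).$$

Thus $\|\Delta x\|\le2\|\Delta y\|$, where $y=(p,z-J_0\varphi)$. The differences $\Delta p$ and $\Delta z$ are then also bounded by a multiple of $\|\Delta y\|$. Every point of the graph is therefore a uniform Fredholm point.

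By Theorem 4.1, for almost every $(p,z)$ the multifunction $G$ is proto-differentiable relative to each of its values. This includes $X=L^1[0,1]$, which has neither the RNP nor a separable dual.
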